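# NF-MALA: Metropolis adjustment destroys geometric ergodicity for normalizing flow priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A normalizing flow prior has a computable density, so the bias of the flow-based unadjusted Langevin algorithm (NF-ULA) can be removed by a Metropolis–Hastings step. We determine how fast the resulting algorithm, NF-MALA, converges for additive coupling flows with ReLU networks. For every linear inverse problem with Gaussian noise and every step size $\delta$, its total variation error after $k$ iterations is $k^{-1/h_\delta+o(1)}$, where $h_\delta\ge0$ solves a minimax problem for the network with its biases removed. For generic weights, provided that one coupling layer stays nonlinear without its biases, $h_\delta$ is of exact order $\delta$ as $\delta\to0$, and the constants in both of our bounds are optimal. Thus NF-MALA is not geometrically ergodic at any small step size, although NF-ULA is. From a fixed proportion of the initial points in a ball of radius $R$, the adjustment lengthens the burn-in from $O(\log R)$ to at least $\exp(c\delta R^2)$. Smooth activations and random small step sizes do not restore geometric ergodicity. A dilation move does.

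## 1. Introduction

In a linear imaging problem one observes $y=Ax+\text{noise}$ and wants to recover $x\in\mathbb R^d$ together with its uncertainty. Langevin algorithms do this by sampling from a posterior distribution, and they combine easily with learned priors. PnP-ULA [19] obtains the score of the prior from a denoiser. NF-ULA, introduced by Cai, Tang, Mukherjee, Li, Schönlieb and Zhang [6], obtains it by differentiating a normalizing flow, in particular Glow [17] with additive coupling layers [9]. Both algorithms are biased. The authors of [6] point out that a flow also supplies the density, so an accept-reject step can be added, and they leave this for future work. We ask whether the adjusted algorithm keeps the geometric convergence of the unadjusted one.

The theory of the Metropolis-adjusted Langevin algorithm (MALA) suggests that it should. The classical failures of geometric ergodicity occur for heavy tails or for unstable Euler steps [25, 4], and in those cases the unadjusted chain fails too; see [23] for a survey. Durmus and Moulines [10] prove geometric ergodicity at all small step sizes for $C^2$ potentials whose Hessian is bounded, and uniformly positive outside a ball. Liu and Tong [21] obtain spectral gaps when the potential has a nonsmooth part that is globally Lipschitz. Qin [24] obtains a quantitative gap for smooth strongly convex potentials by randomizing the step size. The posteriors considered here have Gaussian tails and a stable Euler step, and their Hessians lie between two positive constants almost everywhere.

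Nevertheless, the answer is negative. The score of a ReLU flow jumps across the boundaries of its linear regions, and the jumps grow linearly with $\|x\|$. A proposal that crosses a boundary is generated with the gradient on one side and tested with the gradient on the other. The resulting acceptance probability can be as small as a power of the posterior density, and this produces a polynomial rate.

Our analysis borrows minimax elevations from simulated annealing [12, 13], path arguments from [8], and weak Poincaré inequalities from [27, 1]. No temperature is lowered here: its role is played by the distance to the origin. The slow burn-in that we find occurs already in dimension two, so it differs from the high-dimensional barriers of [3]. Flows are combined with MALA in a different way in [7], where the dynamics use the geometry of the flow.

### 1.1. Contributions

1. We identify the exact polynomial rate of NF-MALA from every initial point, and the exact exponent of its warm-start mixing time (Theorem 3.5).
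2. We show that generic additive flows have a feature that we call a crease (Proposition 3.3). One crease makes the convergence polynomial at all small step sizes, whatever the forward operator, noise level and regularization parameters (Theorem 3.6). It also makes the burn-in exponentially long (Theorem 3.7).
3. We show that smooth activations and random small steps do not restore geometric ergodicity, whereas a dilation move does. For some flows a *larger* step size does too (Sec. 3.5).
4. We show that an additive ReLU flow has a continuous score, or a semiconvex potential, only if it is affine (Proposition 3.1). This corrects the Lipschitz criterion in [6, Sec. 3.3]. NF-ULA is geometrically ergodic regardless (Proposition 3.4).

Sec. 2 defines the model and the algorithms, and Sec. 3 states the results. Sec. 4 works out an example and Sec. 5 concludes. Proofs are collected in Appendix A.

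## 2. Mathematical background and the adjusted method

### 2.1. Additive coupling flows

An additive coupling layer splits the coordinates into two blocks and maps $(u,v)$ to $(u,v+\eta(u))$. The *conditioner* $\eta$ is a finite ReLU network. Throughout, $G:\mathbb R^d\to\mathbb R^d$ is a finite composition of such layers and of invertible affine maps. This includes Glow with additive coupling. The Jacobian determinant of $G$ is almost everywhere constant, so a standard Gaussian latent distribution gives the prior
$$q(x)\propto\exp\left(-\tfrac12\|G(x)\|^2\right).$$

There are closed convex polyhedra $D_1,\dots,D_N$, with nonempty disjoint interiors and union $\mathbb R^d$, on each of which $G$ is affine. We call them cells and write $J_i$ for the Jacobian on $D_i$. Let $i(x)$ be the smallest $i$ with $x\in D_i$.

Setting all biases to zero gives the *bias-free* maps
$$\eta^\infty(u)=\lim_{R\to\infty}\eta(Ru)/R,\qquad G^\infty(z)=\lim_{R\to\infty}G(Rz)/R.$$

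### 2.2. MALA with NF-prior

As in [6], the posterior $\pi_\lambda$ has density $p\propto e^{-U}$, where
$$U(x)=\frac{\|y-Ax\|^2}{2\sigma^2}+\frac\alpha2\|G(x)\|^2+\frac{\|x-\Pi_C(x)\|^2}{2\lambda}.$$
Here $A$ is any matrix, $\sigma,\alpha>0$, and $\Pi_C$ is the projection onto a nonempty compact convex set. We allow $\lambda\in(0,\infty]$, where $\lambda=\infty$ removes the last term.

Let $g(x)$ be the gradient of $U$ computed in the cell $D_{i(x)}$. This convention matters only on a null set. The NF-ULA kernel $\mathrm Q_\delta$ has density
$$Q(x,x')=(4\pi\delta)^{-d/2}\exp\left(-\frac{\|x'-x+\delta g(x)\|^2}{4\delta}\right).$$

> **Algorithm 2.1 (NF-MALA).** Given $X_k$:
> 1. Draw $Z\sim\mathcal N(0,I)$ and set $X'=X_k-\delta g(X_k)+\sqrt{2\delta}Z$.
> 2. Set $X_{k+1}=X'$ with probability $1\wedge\dfrac{p(X')Q(X',X_k)}{p(X_k)Q(X_k,X')}$. Otherwise set $X_{k+1}=X_k$.

Its kernel $\mathrm P_\delta$ is reversible with respect to $\pi_\lambda$.

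## 3. Theoretical Analysis

### 3.1. Notations

We write $\|\mu-\nu\|_{\rm TV}=\sup_{\mathsf S}|\mu(\mathsf S)-\nu(\mathsf S)|$. Put
$$H_i=\sigma^{-2}A^\top A+\alpha J_i^\top J_i+\lambda^{-1}I.$$
Let $m>0$ and $L$ be the smallest and the largest eigenvalue occurring among the $H_i$.

Let $K_i=\{z:D_i+z\subset D_i\}$ be the recession cone of $D_i$. These cones cover $\mathbb R^d$, though some may have empty interior. On $K_i$ we have $G^\infty(z)=J_iz$ and
$$V(z):=\lim_{R\to\infty}U(Rz)/R^2=\tfrac12\langle z,H_iz\rangle.$$

Far from the origin, we describe the chain on the disjoint union
$$\mathsf X=\{(z,i):z\in K_i\}.$$
The label $i$ records which gradient is used. For $\xi=(z,i)$, write $R\xi=(Rz,i)$, $\|\xi\|=\|z\|$ and $V(\xi)=V(z)$. Let $o=(0,1)$ be the origin with label $1$. For $\xi'=(z',j)$, define
$$e(\xi,\xi')=V(z)+\frac{\|z'-z+\delta H_iz\|^2}{4\delta},\qquad E(\xi,\xi')=\max\{e(\xi,\xi'),e(\xi',\xi)\}.$$
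Finally, set
$$\Phi(\xi)=\inf\ \max_{1\le l\le\ell}E(\xi_{l-1},\xi_l),\qquad h_\delta=\sup_{V(\xi)=1}\Phi(\xi)-1. \tag{3.1}$$
The infimum is over all $\ell\ge1$ and all paths $\xi=\xi_0,\dots,\xi_\ell=o$ in $\mathsf X$. Thus $h_\delta$ is the largest barrier between a point of unit energy and the origin.

### 3.2. Regularity of the flow prior

The criterion in [6, Sec. 3.3] asserts that additive ReLU flows have Lipschitz scores. Its proof treats the product of a piecewise constant Jacobian and a Lipschitz map as Lipschitz. In fact the conclusion holds only for Gaussian priors.

**Proposition 3.1.** *The following are equivalent:*

1. *$G$ is affine.*
2. *$\log q$ is continuously differentiable.*
3. *$-\log q+c\|\cdot\|^2$ is convex for some $c\ge0$.*

*Proof.* See Appendix A.1.

In particular, results for semiconvex nonsmooth potentials, such as [14], do not apply to these posteriors. The following kind of singularity will control NF-MALA.

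**Definition 3.2.** A point $z\ne0$ is a *crease* of $G$ if there are a unit vector $n\perp z$ and matrices $J_\pm$ such that $G^\infty(z')=J_\pm z'$ for all $z'$ near $z$ with $\pm\langle n,z'\rangle\ge0$, and
$$s(z):=\alpha\left\langle(J_+-J_-)n,\,G^\infty(z)\right\rangle>0.$$

Having a crease is a property of the flow alone. Define $H_\pm$ from $J_\pm$ as $H_i$ was defined from $J_i$. Since $J_+-J_-$ vanishes on $n^\perp$,
$$H_+z-H_-z=s(z)\,n. \tag{3.2}$$
So a crease is a convex kink of $V$, and $s(z)$ is the jump of the gradient there.

**Proposition 3.3.** *Suppose that some coupling layer has a nonlinear bias-free conditioner, and let $S$ be the last such layer.*

1. *If $S$ is the only such layer, then $G$ has a crease.*
2. *Suppose that $S$ is directly preceded by an invertible $1\times1$ convolution with matrix $W_0$, acting on at least two channels, which contain all inputs of the conditioner. Fix all other weights. Then $G$ has a crease for every $W_0$ outside a finite union of proper linear subspaces.*

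*Proof.* See Appendix A.2.

The arrangement in part 2 is that of Glow. A dense linear layer is the case of a single pixel. To verify nonlinearity, it suffices to find one $u$ with $\eta^\infty(u)+\eta^\infty(-u)\ne0$.

### 3.3. Convergence of NF-ULA

We say that a kernel $\mathrm K$ has property (GE) if it has a unique invariant law $\mu$ and there are $c<\infty$ and $\varrho<1$ with
$$\|\mathrm K^k(x,\cdot)-\mu\|_{\rm TV}\le c(1+\|x\|)\varrho^k\qquad\text{for all }x,k. \tag{GE}$$
This gives geometric ergodicity and a burn-in that is logarithmic in $\|x\|$. The next statement follows from a standard drift argument and serves as our point of comparison.

**Proposition 3.4.** *If $0<\delta<2/L$, then $\mathrm Q_\delta$ has property (GE), with or without the projection term.*

*Proof.* See Appendix A.7.

### 3.4. Convergence of NF-MALA

Let $t_{\rm mix}(M,\varepsilon)$ be the least $k$ such that $\|\nu\mathrm P_\delta^k-\pi_\lambda\|_{\rm TV}\le\varepsilon$ for every probability measure $\nu\le M\pi_\lambda$.

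**Theorem 3.5 (exact rate).** *Let $\delta>0$. For every $x\in\mathbb R^d$,*
$$\lim_{k\to\infty}\frac{\log\|\mathrm P_\delta^k(x,\cdot)-\pi_\lambda\|_{\rm TV}}{\log k}=-\frac1{h_\delta},$$
*where $1/0=\infty$. Moreover, as $M/\varepsilon\to\infty$ with $M\ge2$ and $\varepsilon\le1/4$,*
$$t_{\rm mix}(M,\varepsilon)=(M/\varepsilon)^{h_\delta+o(1)}.$$

*Proof.* See Appendix A.4.

Geometric ergodicity therefore requires $h_\delta=0$. A single crease excludes this at all small step sizes.

**Theorem 3.6 (size of the exponent).** *For every $\delta>0$ we have $0\le h_\delta\le\delta L/2$. If $G$ has a crease and $\kappa$ is the supremum of $s(z)^2/V(z)$ over all creases, then*
$$0<\frac\kappa{16}\le\liminf_{\delta\to0}\frac{h_\delta}\delta\le\limsup_{\delta\to0}\frac{h_\delta}\delta\le\frac L2.$$
*Neither of the constants $1/16$ and $1/2$ can be improved.*

*Proof.* See Appendix A.5, and Sec. 4 for optimality.

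The states in which the chain is held form a wedge of angle of order $\delta$. This wedge is thin, but each step also moves a distance of order $\delta\|x\|$. The proportion of trajectories that land in it therefore does not vanish with $\delta$.

**Theorem 3.7 (burn-in).** *Suppose that $G$ has a crease. There are $\delta_0,p_0,c_0>0$ such that, for every $\delta\in(0,\delta_0]$, NF-MALA started uniformly on $B(0,R)$ satisfies*
$$\liminf_{R\to\infty}\ \mathbb P\left(\|X_k\|\ge R/4\ \text{ for all }k\le e^{c_0\delta R^2}\right)\ge p_0.$$

*Proof.* See Appendix A.6.

**Remark.** For $\delta<2/L$, the range of Proposition 3.4, we have $1/h_\delta>1$. By (A.6) below, bounded observables then have summable autocovariances. The central limit theorem of [18] thus still applies to them at stationarity.

### 3.5. Modifications of the algorithm

One might blame the discontinuity of the score, or the use of a fixed step size. Removing both does not help. Call $\phi\in C^1(\mathbb R)$ a *smoothed ReLU* if $\phi-\mathrm{ReLU}$ is bounded and $\phi'$ tends to $1$ at $+\infty$ and to $0$ at $-\infty$. Softplus, GELU and SiLU are examples.

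**Proposition 3.8.** *Suppose that $G$ has a crease, and let $\delta_0$ be as in the proof of Theorem 3.7. Keep the ReLU, or replace it throughout by a smoothed ReLU. At each iteration, draw the step size independently from a fixed law on $(0,\delta_0]$. The resulting chain is not geometrically ergodic.*

*Proof.* See Appendix A.6.

Two other changes do help. For fixed $\tau\in(0,1)$, let $\mathrm P^{\rm dil}$ choose $t\in\{\tau,1/\tau\}$ uniformly and move from $x$ to $tx$ with probability $1\wedge t^dp(tx)/p(x)$. This $\pi_\lambda$-reversible move is a known device; see the group moves of [20] and the radial updates of [15, 22].

**Proposition 3.9.**

1. *Let $\omega=\max_{i,j}\|H_i-H_j\|$. If $12\omega/m^2<\delta\le1/L$, then $\mathrm P_\delta$ has property (GE).*
2. *If $0<\delta<2/L$, then $\frac12(\mathrm P_\delta+\mathrm P^{\rm dil})$ has property (GE), with invariant law $\pi_\lambda$.*

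*Proof.* See Appendix A.7.

## 4. A two-dimensional example

Take $A=0$, $\alpha=1$, $\lambda=\infty$ and
$$G(x)=(x_1,\ x_2+\beta|x_1|),\qquad\beta>0.$$
The cells are the half-planes $\pm x_1\ge0$, and
$$H_\pm=\begin{pmatrix}1+\beta^2&\pm\beta\\ \pm\beta&1\end{pmatrix},\qquad L=\frac1m=1+\frac{\beta^2}2+\beta\sqrt{1+\frac{\beta^2}4}\le2+\beta^2.$$
The creases are the positive multiples of $z=(0,1)$. There $s(z)=2\beta$ and $V(z)=1/2$, so $\kappa=8\beta^2$.

**Optimality of the constants.** The inequalities of Theorem 3.6 give
$$\frac{\beta^2}2\le\liminf_{\delta\to0}\frac{h_\delta}\delta\le\limsup_{\delta\to0}\frac{h_\delta}\delta\le\frac{\beta^2}2+1.$$
The ratio of the outer terms tends to one as $\beta\to\infty$. Hence neither constant can be improved.

**Failure at every step size.** Let $\beta=1$ and $\xi=(z,+)$. The function $E(\xi,\cdot)$ is continuous and coercive, so it attains its minimum. It can equal $V(z)$ only at $z'=z-\delta H_+z=(-\delta,1-\delta)$. But $V(z')=(1+\delta^2)/2>V(z)$, so $h_\delta>0$. NF-MALA therefore converges polynomially for every $\delta>0$, while NF-ULA converges geometrically for every $\delta<3-\sqrt5$.

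**A smaller step can be worse.** Let $\beta=0.01$. Then $\omega=0.02$ and $L<1.0101$. By Proposition 3.9, NF-MALA is geometrically ergodic for $0.25\le\delta\le0.99$. By Theorems 3.5 and 3.6, it loses this property once $\delta$ is small enough.

## 5. Conclusion and Outlook

For generic additive flows with a nonlinear bias-free layer, the Metropolis correction of NF-ULA replaces geometric convergence by polynomial convergence at all small step sizes. The exponent is given by (3.1), and the degree of the rate is of order $1/\delta$. This degree is high when $\delta$ is small, so the burn-in is likely to be the more visible effect. Adding a dilation move gives an exact sampler with geometric convergence and logarithmic burn-in.

The results are asymptotic for a fixed flow and dimension. We have not measured how large $k$ or $R$ must be before they become visible for a trained network. We also do not know whether $h_\delta/\delta$ always converges. Affine coupling layers are not covered, because they do not give piecewise affine maps.

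## Appendix A. Proofs

The letter $c$ denotes a positive constant that may change from line to line. It may depend on the model and, unless stated otherwise, on $\delta$.

### A.1. Proof of Proposition 3.1

Statement 1 clearly implies the other two.

Suppose that $G$ is not affine. Following a generic segment, we find two cells with Jacobians $J_+\ne J_-$ that share a $(d-1)$-dimensional face $\mathsf F$. Let $n$ be its unit normal. By continuity, $J_+=J_-+bn^\top$ with $b\ne0$. Since $\det J_+=\det J_-$, the vector $v=J_-^{-1}b$ is orthogonal to $n$.

The gradient of $u=\frac12\|G\|^2$ jumps across $\mathsf F$ by $\langle b,G(x)\rangle n$. The derivative of $\langle b,G(x)\rangle$ along the tangent vector $v$ is $\|b\|^2>0$. So the jump is nonzero on a nonempty relatively open set $\mathsf F_0\subset\mathsf F$, and statement 2 fails.

Suppose that statement 3 nevertheless holds. On any line, $u$ consists of finitely many strictly convex quadratic pieces, and statement 3 forces the jumps of its derivative to be nonnegative. Hence $u$ is strictly convex. After translating and dilating $x$, we may assume that $q$ has mean zero and $|\det J_i|=1$. Then $q=(2\pi)^{-d/2}e^{-u}$.

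We now adapt the proof of the reverse log-Sobolev inequality in [5]. The functional Santaló inequality [2] states that
$$\int e^{-u}\int e^{-u^*}\le(2\pi)^d$$
whenever $e^{-u}$ is integrable and log-concave with barycenter zero. Here $u^*$ is the convex conjugate. Thus $\int e^{-u^*}\le(2\pi)^{d/2}$.

The map $\nabla u$ is injective on $\bigcup_i\operatorname{int}D_i$ and has Jacobian determinant one. Let $\Omega$ be its image. By Jensen's inequality,
$$\int_\Omega e^{-u^*}=\int e^{u-\langle x,\nabla u\rangle}\,dx=(2\pi)^{d/2}\,\mathbb E_q\,e^{2u-\langle x,\nabla u\rangle}\ge(2\pi)^{d/2}.$$
We used $\mathbb E_q[2u]=d$, which holds because $G(x)$ is standard Gaussian, and $\mathbb E_q\langle x,\nabla u\rangle=d$, which is integration by parts. Since $u$ grows quadratically, $u^*$ is finite everywhere. So the complement of $\Omega$ is null.

On the other hand, for $x\in\mathsf F_0$ the segment between the two one-sided gradients lies in $\partial u(x)$. By strict convexity it misses $\Omega$. These segments fill a set of positive volume, because $(w,t)\mapsto J_-^\top J_-w+tn$ is injective on $n^\perp\times\mathbb R$. This is a contradiction. ∎

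### A.2. Proof of Proposition 3.3

Write $G^\infty=\Theta\circ W\circ\widehat G$ with $\Theta=T\circ S^\infty$. Here $T$ is an invertible linear map that collects the layers after $S$. In part 2, $W$ is the convolution and $\widehat G$ collects the earlier bias-free layers. In part 1, the earlier layers form a linear map $W$, and $\widehat G$ is the identity.

The conditioner $\eta^\infty$ of $S^\infty$ is continuous, piecewise linear and nonlinear. So its Jacobian jumps by some $b\nu^\top\ne0$, with $\|\nu\|=1$, across a nonempty relatively open subset $O$ of a hyperplane $\nu^\perp$. Put $\bar\nu=(\nu,0)$. For $u\in O$ and any $v$, the point $(u,v)$ is a crease of $\Theta$ as soon as
$$\left\langle T(0,b),\,T(u,v+\eta^\infty(u))\right\rangle>0.$$
This holds for $v=tb$ with $t$ large. The creases of $\Theta$ therefore contain a nonempty relatively open subset $O'$ of $\bar\nu^\perp$.

An invertible linear change of variables preserves creases, since it multiplies $s$ by a positive factor. This proves part 1.

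For part 2, note that $\widehat G^{-1}$ is locally linear outside finitely many hyperplanes $n_1^\perp,\dots,n_r^\perp$, which do not depend on $W_0$. The set $W^{-1}O'$ is relatively open in $(W^\top\bar\nu)^\perp$. If $W^\top\bar\nu$ is parallel to no $n_l$, this set contains a point $w$ outside all those hyperplanes. Then $\widehat G$ is linear and invertible near $\widehat G^{-1}(w)$, so this point is a crease of $G$.

Finally, view $\bar\nu$ as a nonzero array $\mathsf N$ indexed by channels and pixels, so that $W^\top\bar\nu=W_0^\top\mathsf N$. The linear map $W_0\mapsto W_0^\top\mathsf N$ has rank at least the number of channels, hence at least two. The preimage of each line $\mathbb Rn_l$ is therefore a proper subspace. ∎

### A.3. Preliminary estimates

Define the symmetric function $F$ and the acceptance probability $a$ by
$$F(x,x')=\min\{p(x)Q(x,x'),\,p(x')Q(x',x)\},\qquad a(x)=\frac1{p(x)}\int F(x,x')\,dx'.$$
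From $x$, NF-MALA moves with density $F(x,\cdot)/p(x)$ and stays put with probability $1-a(x)$.

For $i=i(x)$, the definition of $U$ gives
$$\|g(x)-H_ix\|\le c,\qquad\left|U(x)-\tfrac12\langle x,H_ix\rangle\right|\le c(1+\|x\|). \tag{A.1}$$

Put $\xi(x)=(\Pi_{K_{i(x)}}(x),\,i(x))$. Choose balls $B(x_i^\circ,r_0)\subset\operatorname{int}D_i$. For $\xi=(z,i)$, put
$$\mathsf B(\xi)=B(x_i^\circ+z,r_0)\subset\operatorname{int}D_i.$$
Say that $x$ is *near* $(z,i)$ if $i(x)=i$ and $\|x-z\|\le r_1$. A polyhedron is the sum of a polytope and its recession cone [16, Sec. 19]. We can thus fix $r_1$ so that every $x$ is near $\xi(x)$ and every point of $\mathsf B(\xi)$ is near $\xi$.

If $x$ is near $\xi$ and $x'$ is near $\xi'$, then (A.1) gives
$$\begin{aligned}
|\log p(x)+V(\xi)|&\le c(1+\|\xi\|),\\
|\log(p(x)Q(x,x'))+e(\xi,\xi')|&\le c(1+\|\xi\|+\|\xi'\|),\\
|\log F(x,x')+E(\xi,\xi')|&\le c(1+\|\xi\|+\|\xi'\|).
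\end{aligned}\tag{A.2}$$
Since $E(\xi,\xi')\ge\frac m4(\|\xi\|^2+\|\xi'\|^2)$, it follows that for each $\epsilon\in(0,1)$,
$$\begin{aligned}
p(x)&\le c_\epsilon\, e^{-(1-\epsilon)V(\xi(x))-\|x\|},\\
F(x,x')&\le c_\epsilon\, e^{-(1-\epsilon)E(\xi(x),\xi(x'))-\|x\|-\|x'\|}.
\end{aligned}\tag{A.3}$$

When $H_i=H_j=H$, expanding the squares gives
$$e(\xi,\xi')-e(\xi',\xi)=\frac\delta4\left(\|Hz\|^2-\|Hz'\|^2\right). \tag{A.4}$$

**Lemma A.1.** *The function $\Phi$ is continuous and homogeneous of degree two. Moreover,*
$$V\le\Phi\le(1+\delta L/2)V,\qquad\Phi(\xi)=\inf_{\xi'}\max\{E(\xi,\xi'),\Phi(\xi')\}.$$

*Proof.* Homogeneity, the lower bound and the recursion follow directly from (3.1).

For the upper bound, use the path $(1-l/\ell)\xi$, $0\le l\le\ell$, followed by the edge from $(0,i)$ to $o$, on which $E=0$. As $\ell\to\infty$, the largest value of $E$ along this path tends to $V(z)+\frac\delta4\|H_iz\|^2$. Now use $\|H_iz\|^2\le2LV(z)$.

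For $\xi$ in a bounded set, the infimum in the recursion can be restricted to a fixed bounded set of $\xi'$, because $\Phi(\xi)$ is bounded and $E(\xi,\xi')\ge V(\xi')$. Continuity then follows from the uniform continuity of $E$ on bounded sets. ∎

### A.4. Proof of Theorem 3.5

Write $h=h_\delta$ and $\mathrm P=\mathrm P_\delta$. Variances and covariances are taken under $\pi_\lambda$.

**Step 1: a weak Poincaré inequality.** For measurable $f$ with values in $[0,1]$, put
$$\mathcal D(f)=\operatorname{Var}f-\operatorname{Var}\mathrm Pf=\iint\big(f(x')-\mathrm Pf(x)\big)^2\,\pi_\lambda(dx)\,\mathrm P(x,dx').$$
Discarding the rejections gives
$$\mathcal D(f)\ge\iint\big(f(x')-\mathrm Pf(x)\big)^2F(x,x')\,dx\,dx'.$$

Fix $\epsilon\in(0,1)$. Constants may now depend on $\epsilon$. Each point of the compact set $\{V\le1\}\subset\mathsf X$ has a path to $o$ along which $E<1+h+\epsilon$. This remains true if the initial point is moved slightly. Hence there is a finite Borel partition of $\{V\le1\}$ into sets $O_j$, with points $\xi_1^j,\dots,\xi_\ell^j=o$ that form such a path from every $\xi_0\in O_j$. By repeating $o$, we make $\ell$ even and the same for all $j$.

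For an integer $R\ge1$, let
$$\Sigma_R=\{x:(R-1)^2\le V(\xi(x))<R^2\}.$$
Take $x_0\in\Sigma_R$ with $\xi(x_0)/R\in O_j$. Let $x_1,\dots,x_\ell$ be independent, with $x_l$ uniform on $\mathsf B(R\xi_l^j)$. Put $f_l=f$ for even $l$ and $f_l=\mathrm Pf$ for odd $l$. If $\bar f$ is the average of $f$ over $\mathsf B(o)$, then
$$(f(x_0)-\bar f)^2\le\ell\sum_{l=1}^\ell\mathbb E\big(f_{l-1}(x_{l-1})-f_l(x_l)\big)^2.$$

By (A.2), we have $F(x_{l-1},x_l)\ge e^{-(1+h+\epsilon)R^2-cR}$ and $p(x_0)\le e^{-R^2+cR}$. The balls have a fixed volume, the volume of $\Sigma_R$ is at most $cR^d$, and $F$ is symmetric. Integrating over $x_0$ and summing over $j$ therefore gives
$$\int_{\Sigma_R}(f-\bar f)^2\,d\pi_\lambda\le e^{(h+\epsilon)R^2+cR}\,\mathcal D(f).$$
Sum this over $R\le\lceil\sqrt t\,\rceil$ and bound the remaining mass by (A.3). For all $t\ge0$ we obtain
$$\operatorname{Var}f\le c\,e^{(h+2\epsilon)t}\,\mathcal D(f)+c\,e^{-(1-\epsilon)t}. \tag{A.5}$$

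**Step 2: the upper bounds.** Write (A.5) as $\operatorname{Var}f\le a_t\mathcal D(f)+b_t$ with $a_t\ge1$. Apply it to $\mathrm P^kf$. Then $v_k=\operatorname{Var}\mathrm P^kf$ satisfies
$$v_{k+1}-b_t\le(1-1/a_t)(v_k-b_t),$$
so $v_k\le b_t+e^{-k/a_t}$. Choosing $t=\log k/(h+3\epsilon)$ gives, uniformly in $f$,
$$\operatorname{Var}\mathrm P^kf\le c(1+k)^{-\gamma},\qquad\gamma=\frac{1-\epsilon}{h+3\epsilon}. \tag{A.6}$$

Let $\nu=Mf\pi_\lambda$ be a probability measure with $0\le f\le1$. By reversibility, for every Borel set $\mathsf S$,
$$\nu\mathrm P^k(\mathsf S)-\pi_\lambda(\mathsf S)=M\operatorname{Cov}\big(\mathrm P^{\lfloor k/2\rfloor}f,\ \mathrm P^{\lceil k/2\rceil}\mathbf 1_{\mathsf S}\big).$$
The Cauchy–Schwarz inequality and (A.6) give $\|\nu\mathrm P^k-\pi_\lambda\|_{\rm TV}\le cM(1+k)^{-\gamma}$.

Now start the chain at a point $x$. The first accepted move occurs at a geometric time with parameter $a(x)>0$. Independently of that time, it has the law
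$$\nu_x(dx')=\frac{F(x,x')}{p(x)a(x)}\,dx'\le M_x\,\pi_\lambda(dx'),\qquad M_x=\frac{(4\pi\delta)^{-d/2}}{p(x)a(x)}.$$
Consequently
$$\|\mathrm P^k(x,\cdot)-\pi_\lambda\|_{\rm TV}\le(1-a(x))^{\lfloor k/2\rfloor}+cM_x(1+k)^{-\gamma}.$$
Letting $\epsilon\to0$ proves both upper bounds. It also settles the case $h=0$, since $t_{\rm mix}\ge1$ in the stated range.

**Step 3: a bottleneck.** Suppose that $0<h''<h'<h$. Choose $\xi_*$ with $V(\xi_*)=1$ and $\Phi(\xi_*)>1+h'$. For real $R>0$, put
$$\mathsf S_R=\{x:\Phi(\xi(x))>(1+h')R^2\}.$$
By Lemma A.1, the distance from $\mathsf S_R$ to the origin tends to infinity, so $\pi_\lambda(\mathsf S_R)\to0$. By continuity and homogeneity of $\Phi$, we have $\mathsf B(R\xi_*)\subset\mathsf S_R$ for large $R$. Hence
$$\pi_\lambda(\mathsf S_R)\ge e^{-R^2-cR}. \tag{A.7}$$

If $x\in\mathsf S_R$ and $x'\notin\mathsf S_R$, the recursion in Lemma A.1 forces $E(\xi(x),\xi(x'))>(1+h')R^2$. So (A.3) gives
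$$\varphi_R:=\int_{\mathsf S_R}\int_{\mathsf S_R^c}F\le e^{-(1+h')R^2+o(R^2)}. \tag{A.8}$$
For each fixed $x$, the same argument gives the same bound for $\nu_x(\mathsf S_R)$.

**Step 4: the lower bounds.** Since $\nu_x\mathrm P^j\le M_x\pi_\lambda$, each step after the first accepted move enters $\mathsf S_R$ from outside with probability at most $M_x\varphi_R$. For large $R$, therefore,
$$\mathrm P^k(x,\mathsf S_R)\le\nu_x(\mathsf S_R)+kM_x\varphi_R.$$
Take $R^2=\log k/h''$. By (A.7) and (A.8), the right side is $o(\pi_\lambda(\mathsf S_R))$. Thus
$$\|\mathrm P^k(x,\cdot)-\pi_\lambda\|_{\rm TV}\ge k^{-1/h''-o(1)}.$$

For the mixing time, choose $R$ with $e^{R^2+cR}=M/(8\varepsilon)$, where $c$ is the constant in (A.7). Put
$$\nu=(1-4\varepsilon)\pi_\lambda+4\varepsilon\,\pi_\lambda(\cdot\mid\mathsf S_R).$$
Then $\nu\le(1+M/2)\pi_\lambda\le M\pi_\lambda$. Started from $\pi_\lambda(\cdot\mid\mathsf S_R)$, the chain exits $\mathsf S_R$ at any given step with probability at most $\varphi_R/\pi_\lambda(\mathsf S_R)$. So
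$$\|\nu\mathrm P^k-\pi_\lambda\|_{\rm TV}\ge4\varepsilon\left(1-\frac{k\varphi_R}{\pi_\lambda(\mathsf S_R)}-\pi_\lambda(\mathsf S_R)\right).$$
For large $R$, this exceeds $\varepsilon$ whenever $k\le e^{h''R^2}=(M/\varepsilon)^{h''+o(1)}$. Letting $h''\uparrow h$ completes the proof. ∎

### A.5. Proof of Theorem 3.6

The bounds $0\le h_\delta\le\delta L/2$ follow from Lemma A.1. The lower bound rests on the next lemma, whose constants do not depend on $\delta$ or $\theta$.

**Lemma A.2.** *Let $z_*$ be a crease with normal $n$, and let $0<s_0<s(z_*)$. After possibly exchanging the two sides, every neighborhood of $z_*$ contains an open ball $\mathsf W=B(z_0,\rho)$, with $z_0\in n^\perp$, that has the following properties. Write $\mathsf W^\pm=\{z\in\mathsf W:\pm\langle n,z\rangle>0\}$.*

1. *If $K_j$ meets $\mathsf W^\pm$, then $H_j=H_\pm$.*
2. *$\langle n,H_+z\rangle\ge s_0/2$ on $\mathsf W$.*
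3. *There are $c_1,\delta_1>0$ such that, for $\delta\le\delta_1$, $\theta\in(0,1]$ and every $\xi=(z,i)\in\mathsf X$ with $z$ in*
$$\mathsf T_{\delta,\theta}=\{z\in B(z_0,\rho/2):0<\langle n,z\rangle<\theta\delta\},$$
*we have*
$$\inf_{\xi'}E(\xi,\xi')\ge V(z)+\delta\left(\frac{s_0^2}{16}-c_1(\theta+\delta)\right).$$

*Proof.* By (3.2), $\langle n,H_+z_*\rangle+\langle-n,H_-z_*\rangle>s_0$. Choose the orientation so that the first term exceeds $s_0/2$. In a small neighborhood of $z_*$, part 2 then holds, and every point of $n^\perp$ is a crease with $s\ge s_0$.

Choose finitely many hyperplanes through the origin whose union contains the boundary of every $K_j$. For later use, add enough hyperplanes so that, off their union, each pre-activation of the bias-free network is locally linear with locally constant sign in $\{-,0,+\}$. Choose $z_0\in n^\perp$ near $z_*$, and $\rho$ small, so that $\mathsf W$ meets none of these hyperplanes except $n^\perp$. A cone that meets the connected set $\mathsf W^\pm$ must then contain it. This proves part 1.

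For part 3, let $\bar z$ be the projection of $z$ onto $n^\perp$. Given $\xi'=(z',j)$, put $g_\pm=H_\pm\bar z$ and $w=z'-\bar z$. By part 1, $H_i=H_+$, so
$$z'-z+\delta H_iz=w+\delta g_++O(\theta\delta).$$
If $\|w+\delta g_+\|\ge\delta s_0/2$, the claimed bound holds for $e(\xi,\xi')$.

Otherwise $\|w\|=O(\delta)$, and part 2 gives $\langle n,w\rangle<0$. For small $\delta$ we then have $z'\in\mathsf W^-$, so $H_j=H_-$. Also $\|w+\delta g_-\|\ge\delta s_0/2$, because $\|g_+-g_-\|\ge s_0$. Now
$$\begin{aligned}
V(z')-V(z)&=\langle g_-,w\rangle+O(\theta\delta+\delta^2),\\
z-z'+\delta H_-z'&=-w+\delta g_-+O(\theta\delta+\delta^2).
\end{aligned}$$
Therefore
$$\begin{aligned}
e(\xi',\xi)-V(z)&=\langle g_-,w\rangle+\frac{\|w-\delta g_-\|^2}{4\delta}+O(\theta\delta+\delta^2)\\
&=\frac{\|w+\delta g_-\|^2}{4\delta}+O(\theta\delta+\delta^2).
\end{aligned}$$
So the claimed bound holds for $e(\xi',\xi)$. ∎

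Apply the lemma with $\theta=\delta$, with $z=z_0+\frac12\delta^2n$, and with any cone that contains $z$. Since $\Phi(\xi)\ge\inf_{\xi'}E(\xi,\xi')$, homogeneity gives
$$\liminf_{\delta\to0}\frac{h_\delta}\delta\ge\frac{s_0^2}{16\,V(z_0)}.$$
Let $z_0\to z_*$ and $s_0\uparrow s(z_*)$, and take the supremum over creases. ∎

### A.6. Proofs of Theorem 3.7 and Proposition 3.8

Positive multiples of creases are creases. We may thus apply Lemma A.2 with $\mathsf W\subset\{1/3<\|z\|<1\}$. Fix $0<\theta<\min(1,s_0/2)$ and $0<\delta_0\le\min(\delta_1,\rho/(2L))$ with $c_1(\theta+\delta_0)\le s_0^2/32$. Note that $\delta_0L<1/2$. Write $\mathsf T_\delta=\mathsf T_{\delta,\theta}$. For $\delta\le\delta_0$ and $z\in\mathsf T_\delta$,
$$\inf_{\xi'}E((z,i),\xi')\ge V(z)+\delta s_0^2/32. \tag{A.9}$$

**Proof of Theorem 3.7.** We first construct the initial points, with constants independent of $\delta$. Let $\Lambda=(I-\delta H_+)^{-1}$. Since $\|\Lambda-I\|\le2\delta L$, there is $t_0>0$ such that $\Lambda^l\mathsf T_\delta\subset\mathsf W$ for $0\le l\le t_0/\delta$.

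We have $\Lambda z=z+\delta H_+\Lambda z$. So each of these applications of $\Lambda$ increases $\langle n,z\rangle$ by at least $\delta s_0/2>\theta\delta$. The sets $\Lambda^l\mathsf T_\delta$ therefore lie in $\mathsf W^+$, and they miss $\mathsf T_\delta$ for $l\ge1$. As $\Lambda$ is injective, they are pairwise disjoint.

Each of them has volume at least $|\mathsf T_\delta|\ge\delta/c$, because $\det\Lambda\ge1$. There are at least $t_0/\delta$ of them. Their union thus occupies a proportion at least $p_0>0$ of the unit ball, with $p_0$ independent of $\delta$.

Now fix $\delta$ and $z\in\Lambda^l\mathsf T_\delta$, and start the chain at $Rz$. Put $z^{(j)}=\Lambda^{-j}z\in\mathsf W^+$. We claim that $X_j/R\to z^{(j)}$ in probability as $R\to\infty$, for $0\le j\le l$.

Suppose this holds for some $j<l$. By (A.1) and part 1 of Lemma A.2, the proposal divided by $R$ tends to $z^{(j+1)}$. By (A.2) and (A.4), the logarithm of the acceptance ratio divided by $R^2$ tends to
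$$\frac\delta4\left(\|H_+z^{(j)}\|^2-\|(I-\delta H_+)H_+z^{(j)}\|^2\right)>0.$$
The proposal is thus accepted with probability tending to one, which proves the claim.

The set $\mathsf T_\delta$ is open and contains $z^{(l)}$. So, with probability tending to one, (A.9) applies to $\xi(X_l)/R$. On this event, (A.2) and (A.3) give
$$a(X_l)\le\exp\left(-\delta s_0^2R^2/32+o(R^2)\right).$$
With probability tending to one, the chain therefore remains in $R\mathsf W$ up to time $l$ and then rejects $\lceil\exp(\delta s_0^2R^2/64)\rceil$ consecutive proposals. Fatou's lemma in $z$ gives the theorem with $c_0=s_0^2/64$. ∎

**Proof of Proposition 3.8.** Changing the activation leaves the Jacobian determinant constant, so $U$ keeps its form. We first check that, for either activation,
$$U(Rz)/R^2\to V(z),\qquad g(Rz)/R\to H_\pm z,\qquad\text{locally uniformly on }\mathsf W^\pm. \tag{A.10}$$
For the ReLU, this follows from (A.1) and Lemma A.2.

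For a smoothed ReLU, let $\psi$ be a pre-activation and $\psi^\infty$ its counterpart in the bias-free ReLU network. By induction over the layers, $\psi-\psi^\infty$ is bounded, and $\nabla\psi(Rz)\to\nabla\psi^\infty(z)$ locally uniformly on $\mathsf W^\pm$. Indeed, if $\psi^\infty$ has a strict sign on a half-ball, then $\phi'(\psi(Rz))\to\mathbf 1_{\psi^\infty>0}$ there. Otherwise $\psi^\infty$ vanishes on that half-ball, so $\nabla\psi(Rz)\to0$ while $\phi'$ stays bounded. The same conclusions pass to the outputs of the flow, which gives (A.10).

Let $z\in\mathsf T_\delta$ and $z'=z-\delta H_+z$. Then $z'\in\mathsf W^-$. Let $\xi,\xi'$ be these points with any admissible labels. By (A.10), the logarithm of the acceptance ratio at $Rz$, divided by $R^2$, tends almost surely to $e(\xi,\xi')-e(\xi',\xi)$. Since $e(\xi,\xi')=V(z)$, this limit is negative by (A.9). So the acceptance probability at $Rz$ tends to zero.

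Let $\mu$ be the law of the step size, and fix $\delta'\in(0,\delta_0]$. We have $\mathsf T_{\delta'}\subset\mathsf T_\delta$ for all $\delta\ge\delta'$. By dominated convergence, the acceptance probability of the randomized chain, averaged uniformly over $R\mathsf T_{\delta'}$, has upper limit at most $\mu((0,\delta'))$. Letting $\delta'\to0$ shows that the holding probability has essential supremum one.

By [26, Theorem 5.1], an irreducible chain with this property, whose invariant law is not a point mass, is not geometrically ergodic. ∎

### A.7. Proofs of Propositions 3.4 and 3.9

We use Harris' theorem [11] in the following form. Suppose that
$$\int\|x'\|\,\mathrm K(x,dx')\le r\|x\|+c\quad\text{for all }x,\text{ with }r<1,$$
and that on each ball the measures $\mathrm K(x,\cdot)$ have a common nonzero minorant. Then $\mathrm K$ has property (GE).

The minorization holds for all kernels considered here, because $Q(x,x')$ and $F(x,x')/p(x)$ are bounded below by positive constants on compact sets. It remains to check the drift.

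**Proof of Proposition 3.4.** By (A.1),
$$\|x-\delta g(x)\|\le r_\delta\|x\|+c,\qquad r_\delta=\max(|1-\delta m|,|1-\delta L|)<1. \tag{A.11}$$
The Gaussian noise adds at most $\sqrt{2\delta d}$ to the expected norm. ∎

**Proof of Proposition 3.9, part 1.** By (A.11),
$$\int\|x'\|\,\mathrm P_\delta(x,dx')\le(r_\delta+1-a(x))\|x\|+c.$$
So it suffices to show that $a(x)\to1$ as $R=\|x\|\to\infty$.

Fix the noise $Z$, and let $x'$ be the proposal from $x$. Every sequence $x\to\infty$ has a subsequence along which
$$\xi(x)/R\to\xi=(z,i),\qquad\xi(x')/R\to\xi'=(z',j).$$
Here $\|z\|=1$ and $z'=z-\delta v$, where $v=H_iz$. We have $\|z'\|\le1$, $\|v\|\ge m$ and $\|H_iz'\|\le(1-\delta m)\|v\|$. The hypothesis also implies $\omega\le m$.

The function $V-\frac12\langle\cdot,H_i\,\cdot\rangle$ vanishes at $z$ and is $\omega$-Lipschitz on the unit ball. Hence
$$V(z')\le\tfrac12\langle z',H_iz'\rangle+\omega\delta\|v\|.$$
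Also,
$$\|v+H_jz'\|^2\le\|v+H_iz'\|^2+4\omega\|v\|+\omega^2.$$
Comparing with the quadratic identity (A.4), we get
$$\begin{aligned}
e(\xi,\xi')-e(\xi',\xi)&\ge\frac\delta4\left(\|v\|^2-\|H_iz'\|^2\right)-2\omega\delta\|v\|-\frac{\delta\omega^2}4\\
&\ge\delta\|v\|^2\left(\frac{\delta m}4-\frac{3\omega}m\right)>0.
\end{aligned}$$
By (A.2), the acceptance ratio tends to infinity for each fixed $Z$. Dominated convergence gives $a(x)\to1$. ∎

**Proof of Proposition 3.9, part 2.** By (A.11), both the proposal and the current state have norm at most $\|x\|+c+\sqrt{2\delta}\|Z\|$. Thus
$$\int\|x'\|\,\mathrm P_\delta(x,dx')\le\|x\|+c.$$

Moreover, $U(tx)-U(x)=(t^2-1)V(x)+O(1+\|x\|)$ for fixed $t>0$. As $\|x\|\to\infty$, the dilation by $\tau$ is therefore accepted with probability tending to one, and the dilation by $1/\tau$ with probability tending to zero. Hence
$$\int\|x'\|\,\mathrm P^{\rm dil}(x,dx')=\left(\frac{1+\tau}2+o(1)\right)\|x\|.$$
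The mixture satisfies the drift condition with any $r\in\left(\frac{3+\tau}4,1\right)$. Both of its components preserve $\pi_\lambda$. ∎
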